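# Gradient Descent Rounds Random Recurrent Networks to Exact Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network with a constant number of shared weights can land on a learning algorithm by luck. Goel, Kakade, Kalai and Zhang made this precise by drawing the shared weights from a tailored finite set and then freezing them. What does gradient descent do to such a program if it is allowed to touch it? We show that it can repair the program without being told what the program is. Train a ReLU recurrent neural network (RNN) to output zero on all words of length at most three. We prove that the recurrences which attract this training are exactly those whose weights, up to rescaling the neurons, are algebraic numbers. They include exact simulators of all Turing machines.

We use this to show that a fully connected RNN of absolute constant size is *Turing-optimal*: in polynomial time, it learns as well as any efficient learning algorithm. The pipeline uses Gaussian initialization, SGD on every weight, and random restarts. It has no convolution and no memory layer. The constants are far too large for practice, and the weights need polynomially many bits, which is unavoidable at constant size.

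## 1 Introduction

A finite recurrent network can simulate any Turing machine (Siegelmann and Sontag, 1995). The simulation keeps a stack in the digits of one activation. It pushes by multiplying by $1/4$ and pops by multiplying by $4$, and if either weight is slightly wrong, the deep entries of the stack are lost. Such constructions are therefore usually read as statements about what networks can represent, with little bearing on what training finds.

Goel et al. (2022) found a route from representation to learning. If a program occupies only a constant number of weights, random initialization hits it with constant probability. They deduced that a recurrent convolutional network (RCNN), with restarts and validation, competes with every succinct efficient learner. Their program is protected in two ways. Its weights come from a finite set designed to contain the right values, and their learning rate is zero. Stochastic gradient descent (SGD) only copies the data into a separate layer as large as the training set.

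We ask what happens without these protections. A continuous distribution will draw a given program only approximately. *Can SGD finish the job, on data that say nothing about the program?*

**Attracting programs.** We use the least informative training set we can think of: every word of length at most three, with label zero. We call training on it the *warm-up*. Theorem 1 identifies the programs that the warm-up recovers exactly from a whole neighborhood of a zero-loss network. Up to rescaling, they are the programs with algebraic weights. Luck therefore needs to supply only a constant number of digits, and SGD supplies the rest at a geometric rate.

**Turing-optimality at constant size.** An exact program can then read the digits of its own weights and steer SGD into writing new ones. This gives a Turing-optimal learner with a constant *total* number of parameters (Theorem 2 and Corollary 3). To our knowledge it is the first network of constant size proved to learn even parities of unbounded dimension by SGD. The table compares the two pipelines on $m$ examples in $d$ dimensions, against machines with $s$ states.

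| | Goel et al. (2022) | This paper |
|---|---|---|
| Architecture | 2D RCNN and a memory layer | fully connected RNN |
| Parameters | $\Theta(md)+\mathrm{poly}(s)$ | absolute constant |
| Initialization | tailored finite set; zero memory | i.i.d. Gaussian |
| Trained weights | memory layer | all |
| Passes over the data | $1$ | $d+1$, after the warm-up |
| Bit precision | $O(\log s)$ | polynomial |

### 1.1 Related work

**Universality of gradient-based learning.** Abbe and Sandon (2020) and Abbe et al. (2021) emulate arbitrary efficient learners by SGD on polynomial-size networks with designed initial weights. The idea of using gradient steps as memory writes is theirs. Goel et al. (2022) defined Turing-optimality, and we follow them in storing products of labels and coordinates. Competing with all programs by enumeration goes back to Levin (1973); see also Nakkiran (2021).

**Exact computation in recurrent networks.** Our stacks are a variant of those of Siegelmann and Sontag (1995). Merrill (2021) stresses their sensitivity to the weights, and Bates (2026) asks about the loss landscape around them. Anselmi (2026) exhibits open sets of small RNNs that perform Boolean logic. Papazov et al. (2026) train controllers for an external tape on expert traces, and then verify that the extracted controller is a universal interpreter. Our result is a convergence theorem, with no traces and no external tape.

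**Algebraic universality.** Forcing algebraic numbers through coincidences is a classical technique in rigidity theory (e.g., Maehara, 1991). Bertschinger et al. (2023) construct, for each algebraic number, a dataset that a ReLU network can fit only with weights from a field containing that number. There the data encode the number. Here the data depend only on the alphabet size, and the constraints come from the network's own readout.

**Models with few parameters.** Iterating one fixed-size ReLU block is known to be highly expressive (Zhang et al., 2023). Yarotsky (2024) constructs two-parameter models that learn high-dimensional targets by gradient flow. Those models are built by an infinite hierarchical procedure and depend on the distribution of targets.

## 2 Preliminaries

### 2.1 Learning algorithms and Turing-optimality

Examples lie in $\{-1,1\}^d\times\{-1,1\}$. A *learner* $A$ maps a dataset $Z=((x^{(j)},y^{(j)}))_{j=1}^m$ to a Boolean circuit $A(Z)$. We write $\mathrm{err}_{\mathcal D}$ for classification error under a distribution $\mathcal D$.

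Let $\mathcal B_{s,k}$ be the finite set of learners given by Turing machines with at most $s$ states and running time at most $(2dm)^k$. Following Goel et al. (2022), a polynomial-time learner $A$ is *Turing-optimal* if for all $s,k$ there is a polynomial $p$ such that, for all $d,m,\mathcal D,\varepsilon,\delta$ and all $M\ge p(d,m,1/\varepsilon,1/\delta)$,
$$\Pr_{Z\sim\mathcal D^m,\;Z'\sim\mathcal D^M}\Big[\mathrm{err}_{\mathcal D}(A(Z;Z'))\le\min_{B\in\mathcal B_{s,k}}\mathrm{err}_{\mathcal D}(B(Z))+\varepsilon\Big]\ge1-\delta .$$
For a training pipeline, the probability also covers the initialization.

### 2.2 Recurrent networks and their training

**Architecture.** An RNN of *size* $n$ has $n$ neurons and an alphabet of $n$ letters. Its parameters are $\theta=(W,U,a)$, with $W,U\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$. The state on the empty word is $0$. For a word $w$ and a letter $\ell$,
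$$h_\theta(w\ell)=\sigma\big(Wh_\theta(w)+U_\ell\big),\qquad f_\theta(w)=\langle a,h_\theta(w)\rangle ,$$
where $\sigma$ is the ReLU and $U_\ell$ is a column of $U$. Biases are absorbed in $U$.

**Rescaling.** For a positive vector $\kappa$, the network $\kappa\cdot\theta$ has entries $\kappa_jW_{ji}/\kappa_i$, $\kappa_jU_{j\ell}$ and $a_j/\kappa_j$. Rescaling multiplies activation $j$ by $\kappa_j$ and leaves $f_\theta$ unchanged.

**SGD.** A step on $(w,y)$ with learning rate $\eta$ is the squared-loss update
$$\theta\leftarrow\theta-\eta\,(f_\theta(w)-y)\,\nabla_\theta f_\theta(w),$$
computed by backpropagation with $\sigma'(0)=0$.

**The warm-up.** A warm-up *epoch* takes one step on $(w,0)$ for each word $w$ of length one, two or three, in any order. The learning rate is constant throughout the warm-up.

## 3 Programs that attract SGD

**Definition (Program).** A *program* with neurons $N$ and alphabet $\Sigma$ is a pair $\Pi=(W^\circ,U^\circ)\in\mathbb R^{N\times N}\times\mathbb R^{N\times\Sigma}$. A network whose neurons and letters include $N$ and $\Sigma$ *runs* $\Pi$ if:

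1. some rescaling of it has $N\times N$ block $W^\circ$ and $N\times\Sigma$ block $U^\circ$;
2. its other neurons stay at zero on every word over $\Sigma$.

Such a network reproduces the states of $\Pi$, up to fixed units, on inputs of every length.

**Definition (Attracting).** A program $\Pi$ is *attracting* if there are a size $n$, a learning rate $\eta>0$ and a network $\theta^*$ with zero warm-up loss such that the warm-up, started anywhere in some neighborhood of $\theta^*$, converges to a network that runs $\Pi$.

**Theorem 1.** *A program is attracting if and only if some rescaling of it has algebraic entries. In that case every sufficiently large $n$ works, with every sufficiently small $\eta$, and the convergence is geometric.*

For example, $h\mapsto\sigma(\lambda h+1)$ is attracting for $\lambda=1/4$ and $\lambda=\sqrt2$, but not for $\lambda=\pi/4$. Every Turing machine is simulated by a rational program (Appendices B.1 and B.2), so the warm-up reaches an exact simulator with positive probability from a Gaussian initialization.

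The proof is in Appendix A. Its main device is a *ruler*: a zigzag function of the total activation, with one simple zero near each value that the total takes on a short word. If two words put one neuron at nearly the same value, zero loss forces both values onto the same zero of the ruler. Thus SGD turns approximate coincidences into exact ones.

We arrange enough coincidences to express addition and multiplication. A first-order deformation that preserves them all then obeys the sum and product rules of differentiation. Such a deformation must vanish on algebraic numbers.

## 4 Turing-optimality of SGD on Gaussian RNNs

We use seven letters to present examples: $\mathtt s,\mathtt r,\#,\square,\omega$ and the two signs. An input $x$ is always presented, in training and in testing, as the padded word
$$\mathsf{enc}(x)=\mathtt s\;\mathtt r^{\,q}\;\#^{\,m}\;x_1\cdots x_d\;\square^{\,T}\;\omega .$$

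> **Algorithm 1: SGD on a Gaussian RNN**
>
> **Input:** dataset $Z$ of size $m$, network size $n$, learning rate $\eta$, integers $c$ and $T$.
>
> 1. Set $q=cT$ and $b=c^2T$. Round the weights to multiples of $2^{-b}$ initially and after every step.
> 2. Draw all entries of $\theta$ independently from $\mathcal N(0,1)$.
> 3. Run $b$ warm-up epochs with learning rate $\eta$.
> 4. Make $d+1$ passes, in order, over the examples $(\mathsf{enc}(x^{(j)}),y^{(j)})$. At the $k$th of these steps, use learning rate $\eta_k=\frac9{11}\,16^{-(q+k)}$.
>
> **Output:** the classifier $x\mapsto\operatorname{sign}f_\theta(\mathsf{enc}(x))$.

**Theorem 2.** *Let $A$ be a deterministic polynomial-time learner. There are constants $n,\eta,c$, a polynomial $T(d,m)$ and a nonempty open set $\mathcal O$ of parameters with the following property. For all $d,m$ and $Z$, if the initial weights lie in $\mathcal O$, then the output of Algorithm 1 equals $A(Z)$ on every $x\in\{-1,1\}^d$.*

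**Remark.** The set $\mathcal O$ does not depend on $d$, $m$ or $Z$, so the success probability is at least a positive constant. Any initialization with an everywhere positive density would serve. The proof also tolerates a small constant relative error in each $\eta_k$.

Applying the theorem to one enumerative learner removes the dependence on $A$.

**Corollary 3.** *There are absolute constants $n,\eta,c$ and a polynomial $T$ for which Algorithm 1, with random restarts and selection on a validation set, is Turing-optimal.*

### 4.1 Proof sketch for Theorem 2

We embed a rational program as in Theorem 1. After the warm-up its weights are exponentially accurate, and it performs three tasks. Appendix B gives the complete proof.

**Reading.** During the prefix $\mathtt s\,\mathtt r^q$, a single neuron sits at a repelling fixed point. The prefix magnifies its displacement by $4^q$. The base-4 digits of the result $\chi$ are the network's memory. The warm-up has made the displacement negligible, so the memory starts empty.

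**Writing.** The program pops all stored digits, leaving a residual $r$. It outputs $gr$, where the sign $g$ is $1$ in the first pass and a coordinate of $x$ in later passes. The learning rate is such that one step nearly fits the example, which moves the residual to about $gy$. That residual is now one more digit. Each step also cancels the error of the previous step, so errors do not accumulate.

**Computing.** When the memory holds $m(d+1)$ digits, the program decodes $Z$ and evaluates $A(Z)$ on $x$. All the writing moves the weights by less than $4^{-q}$, which is too little to disturb a computation of length $O(T)$.

## 5 Discussion

**Precision is necessary.** With a fixed input encoding, $P$ weights of $B$ bits each describe at most $2^{PB}$ classifiers. Distinct parities disagree on half of the cube, so no classifier has error below $1/4$ on two of them. Any Turing-optimal network therefore has $PB\ge d$. At constant size, the precision must grow at least linearly in $d$.

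**The role of convolution.** Goel et al. (2022) suggest that recurrence and convolution together may be more powerful than either alone. Corollary 3 shows that recurrence suffices for Turing-optimality. In their construction, convolution spreads the tape over many activations and so keeps the precision low.

**Local search and luck.** We still use restarts, and the learner behind Corollary 3 still enumerates programs. The division of labor is different, however. Initialization selects a basin, and SGD converges within it to a program that is exact at all input lengths.

## 6 Conclusion

Training a recurrent network to output zero on short words can make it exact, and the programs that attract this training are precisely the algebraic ones. As a consequence, a constant-size RNN with Gaussian initialization is Turing-optimal when all of its weights are trained. We do not know whether real examples can replace the warm-up, or whether one pass suffices with a data-independent learning-rate schedule.

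**Limitations.** The analysis is local and says nothing about typical runs. The network size and the inverse success probability are enormous constants. The padding, precision and learning-rate decay are far from those used in practice.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro (2021). On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190.
- E. Abbe and C. Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
- D. Anselmi (2026). Exact solutions and topological phase transitions to Boolean logic in minimal RNNs. arXiv:2611.38168.
- J. Bates (2026). A PyTorch library of Turing-complete neural networks. arXiv:2605.08150.
- D. Bertschinger, C. Hertrich, P. Jungeblut, T. Miltzow and S. Weber (2023). Training fully connected neural networks is ∃ℝ-complete. arXiv:2204.01368.
- S. Goel, S. Kakade, A. T. Kalai and C. Zhang (2022). Recurrent convolutional neural networks learn succinct learning algorithms. arXiv:2209.00735.
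- L. Levin (1973). Universal sequential search problems. *Problems of Information Transmission* 9.
- H. Maehara (1991). Distances in a rigid unit-distance graph in the plane. *Discrete Applied Mathematics* 31.
- W. Merrill (2021). Formal language theory meets modern NLP. arXiv:2102.10094.
- P. Nakkiran (2021). Turing-universal learners with optimal scaling laws. arXiv:2111.05321.
- H. Papazov, F. D'Angelo and N. Flammarion (2026). Differentiable exact learning. arXiv:2611.21486.
- H. Siegelmann and E. Sontag (1995). On the computational power of neural nets. *Journal of Computer and System Sciences* 50.
- A. Tarski (1951). *A Decision Method for Elementary Algebra and Geometry.*
- D. Yarotsky (2024). Learnability of high-dimensional targets by two-parameter models and gradient flow. arXiv:2402.17089.
- S. Zhang, J. Lu and H. Zhao (2023). On enhancing expressive power via compositions of single fixed-size ReLU network. *ICML*.

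## A Proof of Theorem 1

In A.1–A.3, the program $\Pi=(W^\circ,U^\circ)$ has algebraic entries. We construct $\theta^*$, show that the warm-up constraints are infinitesimally rigid, and deduce convergence. A.4 proves the converse. We write $\mathbf e_j$ for the basis vector of neuron $j$.

### A.1 The network $\theta^*$

**Levels.** Fix an integer $R\ge2$ larger than the absolute value of every entry of $\Pi$. Let
$$X=\{R+z:\ z\text{ is an entry of }\Pi\text{ or }z\in\{-1,0,1\}\}.$$
Let the integer $D\ge3$ bound the absolute values of the coefficients of the minimal polynomials over $\mathbb Z$ of all $\alpha\in X$. The set $S$ of *levels* consists of the numbers $p(\alpha)$, where $\alpha\in X$ and $p$ is a nonzero polynomial with coefficients in $\{0,\dots,D\}$ and degree at most that of $\alpha$.

Thus $S$ is a finite set of positive numbers containing $X$ and $1,2,3$. Every level occurs in an *additive triple* $(u,u',u+u')\in S^3$: double $p$ if it is a monomial with coefficient one, and split it otherwise.

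**Neurons.** Let $V$ consist of $N$, a hub $\star$, a neuron $j'$ for each $j\in N$, and a neuron $[\alpha]$ for each $\alpha\in X$. The weights within $V$ are:

- $W^\circ$ on $N\times N$;
- $W_{j\star}=1$ for all $j\in V$, and $W_{\star j}=-1$ for $j\ne\star$;
- $W_{jj'}=1$, and $W_{ij'}=-1$ for $i\in N\setminus\{j\}$;
- $W_{[\alpha][\alpha]}=\alpha$;
- zero elsewhere.

**Letters.** The alphabet contains $\Sigma$, a letter $\omega$, and a letter $\langle j,u\rangle$ for each $j\in V$ and $u\in S$. Set $U=U^\circ$ on $N\times\Sigma$ and $U_{j,\langle j,u\rangle}=u$. Every entry of $U$ not assigned here or in the next paragraph is $-G$, for a large $G$ chosen last. We say that such a letter *blocks* that neuron.

For a word $w$ without $\omega$, let $h^*(w)\in\mathbb R^V$ be the state obtained by setting blocked neurons to zero at each step.

**The ruler.** Choose $0=v_0<\dots<v_J=H$ to include $\|h^*(w)\|_1$ for all such words of length at most two. For $v\le H+1$, let
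$$\phi(v)=64\,(-1)^l\,(v-v_l),\qquad\text{where }v_l\text{ is nearest to }v.$$
This is continuous at the midpoints. Let $\phi$ return linearly to zero on $[H+1,H+2]$ and vanish afterwards. Then
$$\phi(v)=\sum_{o\in O}a^*_o\,\sigma(t_o-v),$$
where the $t_o$ are the kinks of $\phi$ and every $a^*_o\neq0$. Add a neuron for each $o\in O$, with $U_{o\omega}=t_o$ and readout weight $a^*_o$. All other readout weights are zero.

**Remaining weights.** Add spare neurons and letters to reach size $n$. Recurrent weights from $V$ to neurons outside $V$ are $-1$, those out of $O$ are $-G$, and those out of spare neurons are $0$. Take $G$ larger than $H\max_{i,j\in V}|W_{ji}|$ and than every unblocked entry of $U$.

On warm-up words, the resulting network $\theta^*$ has three properties.

- **(F1)** Blocked neurons have strictly negative pre-activations.
- **(F2)** If $w$ contains no $\omega$, then $f_{\theta^*}(w\omega)=\phi(\|h^*(w)\|_1)=0$, and no ruler neuron has pre-activation zero at the last step.
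- **(F3)** At the letter following the first $\omega$, all pre-activations are strictly negative. Indeed, the ruler neuron with $t_o=H+2$ has just had activation at least $2$.

### A.2 Rigidity

Some pre-activations in $V$ may be zero at $\theta^*$, so we work with smooth pieces of $f$. A *branch* of a warm-up word is a polynomial in $\theta$ obtained by replacing each ReLU in its computation by the identity or by zero. We use the identity where the pre-activation at $\theta^*$ is positive, zero where it is negative, and either where it vanishes. Near $\theta^*$, every warm-up step has the form $\theta\leftarrow\theta-\eta P(\theta)\nabla P(\theta)$ for a branch $P$.

Call the following coordinates *rigid*: $W$ on $V\times V$, the unblocked entries of $U$ in rows $V$, and $a$ on $V\cup O$. Let $\mathcal L$ be the affine space of networks that agree with $\theta^*$ on the rigid coordinates and satisfy
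$$\sum_{o:\ t_o>\|h^*(w)\|_1}a_o^*\Big(\sum_{j\in V}W_{oj}\,h_j^*(w)+U_{o\omega}\Big)=0 \tag{1}$$
for all $w$ of length at most two without $\omega$. By (F2), $\theta^*\in\mathcal L$. Put
$$\mathcal M=\{\kappa\cdot\theta:\ \theta\in\mathcal L,\ \kappa>0,\ \kappa=1\text{ on spare neurons}\}.$$
From a point of $\mathcal M$ one recovers $\kappa_j=U_{j,\langle j,1\rangle}$ and $\kappa_o=a_o^*/a_o$. So the parametrization $(\kappa,\theta)\mapsto\kappa\cdot\theta$ has a smooth left inverse, and $\mathcal M$ is a smooth submanifold.

**Lemma 4.**

1. *Every point of $\mathcal M$ near $\theta^*$ runs $\Pi$.*
2. *Every branch vanishes on $\mathcal M$.*
3. *For any choice of one branch per warm-up word, their gradients at $\theta^*$ span the normal space of $\mathcal M$.*

*Proof.* **Part 1.** At such a point, neurons outside $N$ receive nonpositive weights from $N$ and negative inputs from $\Sigma$.

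**Part 2.** Branches are invariant under rescaling, so consider $\theta\in\mathcal L$. Along a word without $\omega$, the state of any branch is supported on $V$ and depends only on rigid coordinates. Hence it equals $h^*(w)$, and the output is zero because $a$ vanishes on $V$. Appending $\omega$ gives the left side of (1). If $\omega$ occurs before the last position, (F3) resets the state, and we apply the preceding cases to the remaining suffix.

**Part 3.** By Part 2, the gradients are normal to $\mathcal M$. Let $\dot\theta$ be orthogonal to all of them. We must show that $\dot\theta$ is tangent to $\mathcal M$.

Write $\delta_j(u)=\dot U_{j,\langle j,u\rangle}$. After subtracting an infinitesimal rescaling, we may assume that $\delta_j(1)=0$ for all $j\in V$ and $\dot a_o=0$ for all $o\in O$. The one-letter word $\langle j,1\rangle$ gives $\dot a_j=0$.

Suppose that $w$ has length at most two, contains no $\omega$, meets no zero pre-activation, and has $h^*(w)=v\mathbf e_j$ with $v>0$. Near $\theta^*$ its state is $v_w(\theta)\mathbf e_j$. The derivative of $f_\theta(w\omega)$ along $\dot\theta$ is $\phi'(v)\dot v_w$ plus a term that depends on $w$ only through $(j,v)$. Since $\phi'(v)\ne0$, *two such words with the same state have the same $\dot v_w$.*

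Comparing $\langle i,u\rangle\langle j,u'\rangle$ with $\langle j,W_{ji}u+u'\rangle$ therefore gives
$$\dot W_{ji}\,u+W_{ji}\,\delta_i(u)+\delta_j(u')=\delta_j(W_{ji}u+u') \tag{2}$$
whenever $u$, $u'$ and $W_{ji}u+u'$ are levels. We apply this in four steps.

*Step 1: the sum rule.* Write $\delta=\delta_\star$ and take $i=j=\star$. The choices $(u,u')=(1,2)$ and $(2,1)$ together give $\dot W_{\star\star}=0$. Hence $\delta(u+u')=\delta(u)+\delta(u')$ on every additive triple. In particular, $\delta(2)=0$.

*Step 2: all neurons agree.* Let $j\ne\star$ and let $(u,u',u+u')$ be an additive triple. Equation (2) for the word $\langle j,u\rangle\langle\star,u+u'\rangle$ gives
$$\delta_j(u)=\delta(u)+\dot W_{\star j}\,u .$$
Taking $u=u'=1$ shows that $\dot W_{\star j}=0$. So $\delta_j=\delta$ on every summand of an additive triple, including $2$. Next, the word $\langle\star,u\rangle\langle j,u'\rangle$ gives
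$$\delta_j(u+u')=\delta(u+u')+\dot W_{j\star}\,u .$$
Again $u=u'=1$ shows that $\dot W_{j\star}=0$. Since every level lies in an additive triple, $\delta_j=\delta$ on $S$.

*Step 3: the product rule.* Fix $\alpha\in X$ and write $\dot\alpha=\dot W_{[\alpha][\alpha]}$. For $0\le k<\deg\alpha$, apply (2) with $i=j=[\alpha]$, $u=\alpha^k$ and $u'=1$. Together with Step 1, this gives
$$\delta(\alpha^{k+1})=\dot\alpha\,\alpha^k+\alpha\,\delta(\alpha^k).$$
By induction and additivity, $\delta(p(\alpha))=p'(\alpha)\dot\alpha$ for every $p$ allowed in the definition of $S$.

Write the minimal polynomial of $\alpha$ as $p_+-p_-$ by separating its positive and negative coefficients. Both parts are nonzero because $\alpha>0$, so both are allowed. Since $p_+(\alpha)=p_-(\alpha)$, we get $(p_+-p_-)'(\alpha)\,\dot\alpha=0$. A minimal polynomial has simple roots, so $\dot\alpha=0$. Therefore $\delta=0$ on $S$.

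*Step 4: the remaining weights.* Every entry $W_{ji}$ on $V\times V$, other than the self-loops just treated, has $R+W_{ji}\in S$. Equation (2) with $(u,u')=(1,R)$ gives $\dot W_{ji}=0$.

For $j\in N$ and $\ell\in\Sigma$, the word $\langle j',R\rangle\,\ell$ has state $(R+U^\circ_{j\ell})\mathbf e_j$. At its last step, all other pre-activations are strictly negative by the choice of $R$. Comparing it with $\langle j,R+U^\circ_{j\ell}\rangle$ gives $\dot U_{j\ell}=0$.

All rigid coordinates of $\dot\theta$ now vanish. Orthogonality to the gradient for $w\omega$ then says exactly that $\dot\theta$ satisfies (1). So $\dot\theta$ is tangent to $\mathcal L$. ∎

### A.3 Convergence

The next lemma is the standard argument for local convergence to a nondegenerate manifold of minima, adapted to branches and rounding.

**Lemma 5.** *Let $\eta>0$ satisfy $\eta\|\nabla P(\theta^*)\|^2\le1$ for every branch $P$. There are $K$ and $\rho<1$ with the following property. Run $E$ warm-up epochs from $\theta_0$, adding an error of norm at most $\xi$ after each step. If $\|\theta_0-\theta^*\|+E\xi\le1/K$, then the result $\theta_E$ satisfies*
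$$\|\theta_E-\theta^*\|\le K\big(\|\theta_0-\theta^*\|+E\xi\big),\qquad \operatorname{dist}(\theta_E,\mathcal M)\le K(\rho^E+\xi).$$
*If $\xi=0$, the iterates converge geometrically to a point of $\mathcal M$.*

*Proof.* Near $\theta^*$, an exact epoch applies one of finitely many polynomial maps, one for each ordering of the words and choice of branches. By Lemma 4, each map fixes $\mathcal M$ pointwise. Its derivative at $\bar\theta\in\mathcal M$ is a product of matrices $I-\eta gg^\top$ with $g=\nabla P(\bar\theta)$. At $\theta^*$,
$$\|(I-\eta gg^\top)z\|^2\le\|z\|^2-\eta\langle g,z\rangle^2 .$$
The product therefore preserves the norm of $z$ only if $z$ is orthogonal to every $g$. By Lemma 4, it strictly contracts the normal space. By continuity and finiteness, the contraction factor is at most some $\rho_0<1$, for all these maps and all $\bar\theta\in\mathcal M$ near $\theta^*$.

Let $r_i$ be the distance to $\mathcal M$ after $i$ epochs. The displacement from the nearest point of $\mathcal M$ is normal there. Taylor expansion at that point gives
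$$r_{i+1}\le\rho_0r_i+O(r_i^2+\xi)\le\rho\,r_i+O(\xi)$$
in a small enough neighborhood, with $\rho=(1+\rho_0)/2$. During the epoch, the iterates move by $O(r_i+\xi)$.

Summing, the total movement is $O(r_0+E\xi)$. For large $K$, induction shows that the iterates never leave the neighborhood, and both bounds follow. When $\xi=0$, the movements decay geometrically, which proves the last claim. ∎

Lemmas 4 and 5 show that algebraic programs are attracting. A network that runs a program also runs its rescalings, so the "if" direction follows.

### A.4 The converse

Let $\Pi$ be attracting. Inside the neighborhood from the definition, choose an open box with rational corners that contains $\theta^*$. The assertion that some $\theta$ in this box has $f_\theta(w)=0$ on all warm-up words is a first-order sentence in the language of ordered fields. It is true over $\mathbb R$.

All real closed fields satisfy the same such sentences (Tarski, 1951), and the real algebraic numbers form a real closed field. So the box contains a zero-loss network with algebraic entries. SGD does not move this network, so it is its own limit and runs $\Pi$. Its blocks are an algebraic rescaling of $\Pi$. ∎

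## B Proofs of Theorem 2 and Corollary 3

We describe a machine (B.1), turn it into a program (B.2), estimate the forward and backward passes (B.3), and follow the training (B.4).

### B.1 Data representation and the machine

A number $\chi$ *stores* $\beta\in\{-1,1\}^k$ with *residual* $r$ if
$$\chi=\sum_{i=1}^k\beta_i4^{-i}+r\,4^{-k-1},\qquad |r|\le\tfrac13 .$$
By induction on $k$, this implies $|\chi|\le1/3$. If $k\ge1$, then $4\chi-\beta_1$ stores the remaining bits with the same residual, so $4\chi$ is within $1/3$ of $\beta_1$. If $k=0$, then $4\chi=r$.

Consequently, the signs of $24\chi-3$ and $24\chi+3$ reveal the first bit or show that there is none. Both quantities have absolute value at least $1$. A bit $\beta_0$ is pushed by $\chi\mapsto(\chi+\beta_0)/4$.

A *register machine* has finitely many states and a vector of registers $z\in\mathbb R^\nu$. Each state $p$ has an affine test $\psi_p$. In each step the machine reads a letter $\ell$. The *transition* $\tau=(p,\ell,\operatorname{sign}\psi_p(z))$ determines the next state and an affine update $z\leftarrow F_\tau(z)$. All coefficients lie in $\frac14\mathbb Z$, and the initial state is never re-entered.

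A run is *safe* if $\|z\|_\infty\le2$ and $|\psi_p(z)|\ge1$ throughout. The encoding above makes stack operations safe. With two stacks per tape, a register machine safely simulates any Turing machine with constant slowdown.

Our machine starts with $z=(1+\chi,0,\dots,0)$, where $\chi$ stores $k\le m(d+1)$ bits $\beta$ with residual $r$. It reads $\#^mx\,\square^T$. Put $x_0=1$.

1. While reading $\#^mx$, it pushes $\#^m$ and $x$ onto two stacks. Its first transition also subtracts $1$ from $z_1$.
2. It pops $\beta$ from $z_1$ onto another stack, leaving $z_1=r/4$.
3. If $k<m(d+1)$, it finds $g=x_{\lfloor k/m\rfloor}$ and sets $z_1=\mathsf{out}:=gr$.
4. If $k=m(d+1)$, it decodes the unique dataset $Z$ with $\beta_{im+j}=x_i^{(j)}y^{(j)}$ for $0\le i\le d$ and $1\le j\le m$. It sets $z_1=\mathsf{out}:=A(Z)(x)$.
5. It divides $z_1$ by $4$ three times, clears the other registers, and idles in a state whose test is the constant $1$.

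These runs are safe. Choose a polynomial $T\ge m(d+1)$ so that the machine always idles at least once.

### B.2 The machine as a program

Let $\Sigma$ consist of $\mathtt s,\mathtt r,\#,\square$ and the two signs. No transition uses $\mathtt s$ or $\mathtt r$.

The program has a *reader* neuron $\mu$ whose only incoming recurrent weight is $W_{\mu\mu}=4$. Its input weights are $U_{\mu\mathtt s}=1$, $U_{\mu\mathtt r}=-3$, and $-7$ for the other letters.

Each transition $\tau$ has a block of neurons $\tau_\circ,\tau_\bullet,\tau_1,\dots,\tau_\nu$. Registers and state indicators are read from the hidden state by the linear forms
$$z_i=\mathbb 1[i=1]\,h_\mu+\sum_\tau(h_{\tau_i}-h_{\tau_\circ}),\qquad I_p=\sum_{\tau\text{ entering }p}(h_{\tau_\bullet}-h_{\tau_\circ}).$$
For the initial state, $I_p$ is instead one minus the sum of the other indicators. For $\tau=(p,\ell,\pm)$, let
$$\gamma_\tau=\pm K_1\psi_p(z)-K_2\big(2-I_p-\mathbb 1[\text{the current letter is }\ell]\big).$$
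The pre-activations of $\tau_\circ$, $\tau_\bullet$ and $\tau_i$ are $\gamma_\tau$, $\gamma_\tau+1$ and $\gamma_\tau+F_\tau(z)_i$. Here $K_1\ge2+\max\|F_\tau(z)\|_\infty$ and $K_2\ge K_1(1+\max|\psi_p(z)|)$ are integers, with maxima over all $\tau$, $p$ and $\|z\|_\infty\le2$.

In a safe run, the transition that applies has $\gamma_\tau\ge K_1$, and all others have $\gamma_\tau\le-K_1$. By induction, from the state $(1+\chi)\mathbf e_\mu$ exactly the correct block fires at each step, and every pre-activation has absolute value at least $1$. On $\mathtt s$ and $\mathtt r$, all blocks stay off with the same margin, provided $h_\mu\le2$. The final state $h$ satisfies
$$\|h\|_1=(\nu+2)K_1+1+\mathsf{out}/64. \tag{3}$$

Embed this program as in A.1. Its entries lie in $\frac14\mathbb Z$, so $S\subset\frac14\mathbb Z$, and the states $h^*(w)$ with $|w|\le2$ have entries in $\frac1{16}\mathbb Z$. We may therefore take $v_l=l/16$, up to an integer $H$ that also bounds $\|h\|_1+1$ in all the runs above. Then (F1) holds on those runs too.

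Within $1/32$ of an integer $J'\in[0,H]$, we have $\phi(v)=64(v-J')$. By (3), the final letter $\omega$ produces exactly $\mathsf{out}$. The ruler's pre-activations at that step have absolute value at least $1/64$.

### B.3 Forward pass and gradient

Fix $n$, $\theta^*$, and $\eta$ as in Lemma 5. Let $\varepsilon>0$ be a small constant. Constants in $O(\cdot)$ do not depend on $\varepsilon,c,d,m$ or the data.

Write $\lambda=W_{\mu\mu}$, $u=U_{\mu\mathtt s}$ and $\bar u=U_{\mu\mathtt r}/(1-\lambda)$. As long as the reader is the only active neuron, its activation after $\mathtt s\,\mathtt r^t$ is $\lambda^t(u-\bar u)+\bar u$. Define
$$\chi(\theta)=\lambda^q(u-\bar u)+\bar u-1 .$$
Let $\mathbf v$ be the gradient of $u-\bar u$ at $\theta^*$. Its nonzero entries are $(1,\frac13,\frac13)$, in the coordinates $(U_{\mu\mathtt s},U_{\mu\mathtt r},W_{\mu\mu})$. Thus $\|\mathbf v\|^2=11/9$.

**Lemma 6.** *Let $\varepsilon$ be small enough, and let $c$ be large enough in terms of $\varepsilon$. Suppose that $\bar\theta\in\mathcal L$ is within $\varepsilon$ of $\theta^*$ and that $\|\theta-\bar\theta\|\le4^{-q}$. Then:*

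1. *$\chi(\bar\theta)=0$ and $\nabla\chi(\theta)=4^q(\mathbf v+O(\varepsilon))$.*
2. *If $\chi(\theta)$ stores $k\le m(d+1)$ bits, then $f_\theta(\mathsf{enc}(x))=\mathsf{out}+O(\varepsilon)$.*
3. *If moreover $k<m(d+1)$, then $\nabla f_\theta(\mathsf{enc}(x))=g\,4^{q+k+1}(\mathbf v+O(\varepsilon))$.*

*Proof.* The program's weights are rigid, so at $\theta$ they are within $4^{-q}$ of their ideal values. At $\bar\theta$ we have $u=\bar u=1$, so $\chi(\bar\theta)=0$. At $\theta$ we have $u-\bar u=O(4^{-q})$ and $\lambda^q=4^q(1+O(q4^{-q}))$. Part 1 follows from
$$\nabla\chi=\lambda^q\nabla(u-\bar u)+q\lambda^{q-1}(u-\bar u)\nabla\lambda+\nabla\bar u .$$

*The prefix.* The sequence $\lambda^t(u-\bar u)+\bar u$, for $0\le t\le q$, is monotone. Its endpoints $u$ and $1+\chi$ lie in $[2/3,4/3]$. So the reader stays active, all other neurons stay off, and the state after $\mathtt s\,\mathtt r^q$ is exactly $(1+\chi)\mathbf e_\mu$.

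*The computation.* For the next $m+d+T\le2T$ letters, treat $\chi$ as an independent variable. Compare the run at $\theta$ with the ideal run from the same state $(1+\chi)\mathbf e_\mu$.

While the activation patterns agree, only the program's weights matter. Each step then multiplies the discrepancy by at most a constant and adds $O(4^{-q})$. So the discrepancy is at most $K^T4^{-q}$ for a constant $K$. This is at most $\varepsilon$ for large $c$, since $q=cT$. The ideal pre-activations are bounded away from zero, so by induction the patterns agree throughout.

Let $h$ be the state before $\omega$, and enlarge $K$ as needed. The derivative $\partial_\chi h$ is a product of at most $2T$ submatrices of the program's recurrent matrix, applied to $\mathbf e_\mu$. It therefore also differs from its ideal value by at most $K^T4^{-q}$. The derivative $\partial_\theta h$, at fixed $\chi$, is a sum of at most $2T$ such products applied to bounded terms. Its norm is at most $K^T$.

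If $k<m(d+1)$, only the neuron holding $z_1=gr/64$ depends on $\chi$ in the ideal final state. Its derivative in $\chi$ is $g\,4^{k+1}/64$.

*The readout.* The ruler's weights are within $O(\varepsilon)$ of those of $\theta^*$, so its activation pattern is unchanged. The output is thus an affine function of $h$ whose coefficients are within $O(\varepsilon)$ of those of $64(\sum_jh_j-J')$, where $J'=(\nu+2)K_1+1$. With (3), this proves Part 2. For Part 3, the chain rule gives
$$\nabla f=g\,4^{k+1}(1+O(\varepsilon))\,\nabla\chi+O(K^T),$$
and $K^T\le\varepsilon4^q$. ∎

### B.4 Training via SGD

Let $\mathcal O$ be a small open ball around $\theta^*$. Apply Lemma 5 with $E=b=c^2T$ and $\xi=O(2^{-b})$. If $\mathcal O$ is small enough and $c$ is large enough, the warm-up ends within $\varepsilon4^{-q}$ of a point $\kappa\cdot\bar\theta$, where
$$\bar\theta\in\mathcal L,\qquad\|\bar\theta-\theta^*\|\le\varepsilon,\qquad\|\kappa-\mathbf 1\|_\infty\le\varepsilon .$$
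We may also assume that $\xi\le\varepsilon4^{-q-T}$. These choices work for all $T\ge1$ at once.

From now on, use the coordinates $\vartheta=\kappa^{-1}\cdot\theta$. This is a fixed diagonal linear change of variables that preserves $f$. In these coordinates an SGD step is
$$\vartheta\leftarrow\vartheta+\eta_k\,(y-f)\,\Lambda\nabla_\vartheta f+O(\xi),$$
for a diagonal matrix $\Lambda=I+O(\varepsilon)$.

Let $\beta_{im+j}=x_i^{(j)}y^{(j)}$ for the actual dataset, and let $\vartheta_k$ be the iterate after $k$ steps on it. We prove by induction that:

- $\chi(\vartheta_k)$ stores $\beta_1,\dots,\beta_k$;
- $\|\vartheta_k-\bar\theta\|\le4^{-q}\big(2\varepsilon+2\sum_{i=1}^k4^{-i}\big)$, which is less than $4^{-q}$.

For $k=0$, Lemma 6 gives $\chi(\vartheta_0)=O(\varepsilon)$, which stores the empty string.

Suppose that $\chi(\vartheta_{k-1})$ stores $k-1$ bits with residual $r$. Write $k=im+j$ with $1\le j\le m$. Step $k$ uses example $j$, and the machine chooses $g=x_i^{(j)}$. Hence $gy^{(j)}=\beta_k$. By Lemma 6,
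$$f=gr+O(\varepsilon),\qquad\nabla f=g\,4^{q+k}(\mathbf v+O(\varepsilon)).$$
Substituting the value of $\eta_k$ gives
$$\vartheta_k-\vartheta_{k-1}=\tfrac9{11}\,4^{-q-k}\big((\beta_k-r)\mathbf v+O(\varepsilon)\big).$$
Since $|\beta_k-r|\le4/3$, this has norm at most $2\cdot4^{-q-k}$, which proves the second assertion.

The segment between the two iterates thus lies within $4^{-q}$ of $\bar\theta$. Integrating $\nabla\chi$ along it and using $\|\mathbf v\|^2=11/9$, we obtain
$$\chi(\vartheta_k)=\chi(\vartheta_{k-1})+4^{-k}\big(\beta_k-r+O(\varepsilon)\big)=\sum_{i=1}^k\beta_i4^{-i}+O(\varepsilon)\,4^{-k}.$$
The new residual is $O(\varepsilon)$, with a constant independent of $k$. It is at most $1/3$ in absolute value for small $\varepsilon$, which completes the induction.

After $m(d+1)$ steps, the memory encodes $Z$. Lemma 6 gives $f(\mathsf{enc}(x))=A(Z)(x)+O(\varepsilon)$ for every $x$, and Theorem 2 follows. ∎

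### B.5 Proof of Corollary 3

Define a learner $A^*$ on datasets of size $t$ as follows. Run each of the first $t$ Turing machines, for $t$ steps, on each prefix of the dataset of length at most $t/2$. Treat an invalid output as a constant classifier. Return the candidate with the fewest errors on the last $\lfloor t/2\rfloor$ examples.

This learner runs in polynomial time. Apply Theorem 2 to it, and let $p_0>0$ be the Gaussian measure of $\mathcal O$. All the resulting constants are absolute.

Given $(Z;Z')$, split $Z'$ into halves $Z'_1$ and $Z'_2$. Run Algorithm 1 independently $M$ times on $(Z;Z'_1)$, and return the output with the fewest errors on $Z'_2$. If a weight exceeds $2^b$ in absolute value, abandon that run and use a constant classifier. For large $c$, this never happens to a run started in $\mathcal O$.

Each gradient is then computed exactly with polynomially many bits, and each trained network converts to a circuit in polynomial time. Rounded Gaussians can be sampled in polynomial time to exponentially small total variation error. So the pipeline runs in polynomial time.

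Fix $s$ and $k$. Suppose that $\lfloor M/2\rfloor$ exceeds $2m$, $(2dm)^k$ and the index of every machine in $\mathcal B_{s,k}$. Then every $B(Z)$ with $B\in\mathcal B_{s,k}$ is a candidate of $A^*$. Except with probability $(1-p_0)^M$, some restart outputs exactly $A^*(Z;Z_1')$.

Each of the two selections, inside $A^*$ and among the restarts, compares $O((m+M)^2)$ classifiers on $\Omega(M)$ examples independent of them. By Hoeffding's inequality and a union bound, each loses at most $\varepsilon/2$, except with probability $O((m+M)^2)\,e^{-\Omega(\varepsilon^2M)}$. The total failure probability is below $\delta$ once $M$ exceeds a suitable polynomial in $d,m,1/\varepsilon$ and $1/\delta$. ∎
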